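\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\setlist[enumerate]{label=\textnormal{(\alph*)}, itemsep=4pt}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\LL}{\mathsf L}
\newcommand{\eE}{\mathcal E}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Eventual Discounting on a Finite Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic programs with state-dependent discounting are tested for well-posedness by computing a spectral radius, usually after the discount process has been replaced by an $N$-state Markov chain. We ask how accurate this test can be when the log discount factor is a Gaussian AR(1) with persistence $\rho$. The chain must serve a fixed range of loadings on the state, its grid is no wider than Rouwenhorst's, and loadings and errors are measured in units of $(1-\rho)/(1+\rho)$. Rouwenhorst's method understates the spectral radius by order $1/N$. For large $N$ we construct chains with error at most $N^{-cN}$, uniformly over $\rho\in[1/2,1)$, and we prove that every chain has error at least $N^{-CN(1+(1-\rho)N)}$. The bounds match, up to the constant in the exponent, when $(1-\rho)N\leq 1$, and hence in the worst case over $\rho$. In that regime a closed-form chain attains the optimal order and has the exact conditional mean, stationary variance and autocorrelations.

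\medskip\noindent
{\bf Keywords:} State-dependent discounting; discretization; spectral radius; lower bounds

\noindent
{\bf JEL Classification:} C61, C63
\end{abstract}

\maketitle

\section{Introduction}

Many quantitative models let the discount factor follow a persistent autoregression. Such shocks generate wealth dispersion in \cite{hubmer2020}, lower bound episodes in \cite{hills2019} and risk premia in \cite{albuquerque2016}. In the first and last of these studies the autocorrelation exceeds $0.99$. Before a model of this kind is solved, the autoregression is commonly replaced by a finite Markov chain.

\cite{sz2021} prove that the main conclusions of dynamic programming hold under a condition they call eventual discounting, which is equivalent to $r(L_\beta)<1$ for a discount operator $L_\beta$. Spectral radii play the same role in \cite{toda2019}, in \cite{bs2020} and in the recent general theory of \cite{peng2026}. A discretization that distorts this number can turn a problem with infinite value into one that appears well posed.

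When the log discount factor is a Gaussian AR(1), the relevant quantity for the original process is a known growth rate $s^\beta$. \citet[Section 4.4.2]{sz2021} conjecture that $r(L_\beta)$ is close to $s^\beta$ after a suitable discretization, and support this with a table computed by the method of \cite{rouwenhorst1995}. We study how close the two numbers can be made with $N$ states.

As in the standard methods, the chain is selected knowing $N$ and the persistence $\rho$, and is then used for a range of loadings of the log discount factor on the state. Its grid must lie within $\sqrt{N-1}$ standard deviations of the mean, as Rouwenhorst's does. Loadings and errors are measured in units of $\kappa=(1-\rho)/(1+\rho)$. For a fixed range of loadings and large $N$, we show that (i) Rouwenhorst's method confirms the conjecture, but has a downward bias of exact order $1/N$; (ii) for every $\rho\in[1/2,1)$ there is a consistent discretization with error at most $N^{-cN}$; and (iii) no chain has error below $N^{-CN(1+(1-\rho)N)}$. The constants do not depend on $\rho$. Thus, to guarantee error $\delta$ for all $\rho\in[1/2,1)$, the necessary and sufficient number of states has order $\log(1/\delta)/\log\log(1/\delta)$. Rouwenhorst's method needs order $1/\delta$.

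When $N\geq5$ and $(1-\rho)(N-1)\leq1$, the rate in (ii) is attained by a closed-form variant of Rouwenhorst's matrix. In the limit $\rho\uparrow1$ we also find the constant in the exponent: the smallest possible error is $N^{-N}e^{O(N)}$, and the closed-form chain attains it.

Earlier work on discretization concentrates on low order moments and on fixed $\rho$. \cite{floden2008} documents numerically that the methods of \cite{tauchen1986} and \cite{tauchenhussey1991} can lose accuracy under high persistence. \cite{kopecky2010} show that Rouwenhorst's chain has the correct first two conditional and unconditional moments for every $\rho$, and \cite{farmer2017} match conditional moments of more general processes. \cite{herve2019} bound the error in the stationary distribution. We know of no earlier superpolynomial bound for the spectral radius that is uniform in $\rho$, and of no lower bound that covers all transition matrices.

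Our proofs borrow several ideas. The sign of Rouwenhorst's bias comes from a two-state inequality of the kind used by \cite{leon2004}. The closed-form chain uses the classical ladder operators on the discrete cube; see \cite{diaconis2012} for related Markov chains. The general construction exploits the exponentially weak dependence of a lattice oscillator on the position of the lattice, which is familiar in physics from \cite{koch2007}.

Section~\ref{s:model} formulates the problem and states the main theorem. Section~\ref{s:lb} gives the lower bound and Section~\ref{s:con} the two constructions. Section~\ref{s:c} lists open questions. Proofs are in the appendix.

\section{A Discretization Problem}\label{s:model}

Throughout, $N\geq2$ is the number of states, $n:=N-1$, and $r(\cdot)$ is the spectral radius.

\subsection{Framework}

Let $\{Z_t\}$ be the stationary Gaussian AR(1) process with mean zero, variance one and autocorrelation $\rho\in[0,1)$. Write the discount factor as
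\begin{equation*}
  \beta_t=\exp(\mu+\kappa xZ_t),
  \qquad \kappa:=\frac{1-\rho}{1+\rho}.
\end{equation*}
We call $x\in\RR$ the \emph{loading}.\footnote{If $\log\beta_t$ has innovation standard deviation $\sigma_\epsilon$, then $|x|=\sigma_\epsilon/(\kappa\sqrt{1-\rho^2})$. In Table~1 of \cite{sz2021} it runs from $0.44$ to $1.90$.} The variance of $Z_0+\dots+Z_{T-1}$ is $T/\kappa+O(1)$, so $\EE\prod_{t<T}\beta_t$ is within constant factors of $(s^\beta)^T$, where
\begin{equation*}
  s^\beta=\exp(\mu+\kappa x^2/2).
\end{equation*}
In particular, a unit reward stream has finite expected present value exactly when $s^\beta<1$.

A \emph{discretization} is a pair $(z,Q)$, where $z\in\RR^N$ is a grid and $Q$ is an $N\times N$ stochastic matrix. Its \emph{width} is $\max_i|z_i|$. Its discount operator is $L_\beta=\diag(e^{\mu+\kappa xz_i})\,Q$. Set
\begin{equation*}
  \lambda(x):=\frac1\kappa\log r\big(\diag(e^{\kappa xz_i})\,Q\big)
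  \quad\text{and}\quad
  \Delta(x):=\lambda(x)-\frac{x^2}2,
\end{equation*}
so that
\begin{equation*}
  r(L_\beta)=s^\beta\exp(\kappa\Delta(x)).
\end{equation*}
The values of $\mu$ at which the conditions $r(L_\beta)<1$ and $s^\beta<1$ disagree form an interval of length $\kappa|\Delta(x)|$.

At a single loading the error can be removed by shifting the grid. Standard methods, however, use the same $(z,Q)$ for every volatility, and one model can involve several powers of $\beta_t$, as happens under recursive preferences. We therefore study
\begin{equation*}
  \eE(N,\rho,A):=\inf_{(z,Q)}\;\max_{|x|\leq A}|\Delta(x)|,
\end{equation*}
where the infimum is over discretizations of width at most $\sqrt n$.\footnote{Some restriction is needed. Independent draws from $\{\pm\kappa^{-1/2}\}$ give $\Delta(x)\to0$ as $\rho\uparrow1$, although they bear no resemblance to $\{Z_t\}$. Theorem~\ref{t:lb} covers every width.}

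\subsection{Rouwenhorst's Method}

Rouwenhorst's chain is the sum of $n$ independent two-state chains on $\{\pm n^{-1/2}\}$, each of which switches with probability $(1-\rho)/2$ \citep[see][]{kopecky2010}. Its width is $\sqrt n$.

\begin{proposition}\label{p:rou}
For Rouwenhorst's chain, $\lambda(x)=ny/\kappa$, where $y\geq0$ solves
\begin{equation}\label{eq:rou}
  \cosh y+\kappa\sinh y=\cosh(\kappa x/\sqrt n).
\end{equation}
Moreover, $\Delta(x)<0$ for all $x\neq0$ and, uniformly over $\rho\in[0,1)$ and $x^2\leq n$,
\begin{equation*}
  \Delta(x)=-\Big(1-\frac{\kappa^2}3\Big)\frac{x^4}{8n}+O\Big(\frac{x^6}{n^2}\Big).
\end{equation*}
\end{proposition}

At $N=200$ the leading term predicts errors in $r(L_\beta)$ of $1.1\times10^{-6}$ and $2.5\times10^{-4}$ for the first and last rows of Table~1 in \cite{sz2021}. These are the reported values. The sign is the unsafe one. For every $N$ and every $x\neq0$ there are values of $\mu$ at which the chain is eventually discounting while a unit stream has infinite value under the original process.

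\subsection{Accuracy Results}

\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
\item If $N\geq C$, $0<A\leq c\sqrt n$ and $\rho\in[1/2,1)$, then
\begin{equation*}
  \Big(\frac{A^2}n\Big)^{CN(1+(1-\rho)N)}\leq\eE(N,\rho,A)\leq\Big(\frac{A^2}n\Big)^{cN}.
\end{equation*}
\item If $N\geq5$, $0<A\leq\sqrt n/3$ and $(1-\rho)n\leq1$, then
\begin{equation*}
  2n\Big(\frac{A^2}{256\,n}\Big)^{20N}\leq\eE(N,\rho,A)\leq10\,n\Big(\frac{4A^2}n\Big)^{N/2}.
\end{equation*}
\item If $N\geq5$ and $0<A\leq\sqrt n$, then
\begin{equation*}
  2n\Big(\frac{A^2}{64\,n}\Big)^{N}\leq\liminf_{\rho\uparrow1}\eE(N,\rho,A)
  \leq\limsup_{\rho\uparrow1}\eE(N,\rho,A)\leq n\Big(\frac{2A^2}n\Big)^{N}.
\end{equation*}
\end{enumerate}
\end{theorem}

The theorem combines Theorems~\ref{t:lb}, \ref{t:closed} and \ref{t:gen} below. For fixed $A$, part (a) shows that $\sup_{\rho\in[1/2,1)}\eE(N,\rho,A)=\exp(-\Theta(N\log N))$. Inverting this relation gives the number of states quoted in the introduction.

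\section{A Lower Bound}\label{s:lb}

The next result places no restriction on the transition matrix or on the spacing of the grid.

\begin{theorem}\label{t:lb}
Let $0<A\leq R$. For a discretization of width at most $R$, put $\delta:=\max_{|x|\leq A}|\Delta(x)|$.
\begin{enumerate}
\item For every $\rho\in[0,1)$ and every such discretization,
\begin{equation*}
  \delta\geq2R^2\Big(\frac A{16R}\Big)^{N(4+60\kappa R^2)}.
\end{equation*}
\item If $\rho\uparrow1$ with $N$, $A$ and $R$ fixed, then $\liminf\delta\geq2R^2(A/8R)^{2N}$, however the discretization depends on $\rho$.
\end{enumerate}
\end{theorem}

The idea is to evaluate the characteristic polynomial of $L_\beta$ at $s^\beta$. As a function of $x$ this is entire, and it is small on $[-A,A]$ when the discretization is accurate. It is not small at $x=4R$, where $s^\beta$ exceeds every discount factor on the grid. Nonnegativity of $Q$ limits its growth in the complex plane, and this limits how quickly it can pass from small to large.

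\section{Two Constructions}\label{s:con}

\subsection{High Persistence}

Let $\tau:=(1-\rho)/(2n)$. For $k\in\{0,\dots,n\}$, write $m:=2k-n$ and define
\begin{equation}\label{eq:closed}
  z_k:=m\sqrt{\frac{1+\rho}{2n}},
  \qquad
  \sum_{j=0}^nQ_{kj}v^j:=\EE\Big[\big((1+p)v-p\big)^k\big(pv+1-p\big)^{n-k}\Big],
\end{equation}
where $p$ is normal with mean $-\tau m$ and variance $\tau$. Each entry is a Gaussian expectation of a polynomial and can be evaluated exactly.

In Rouwenhorst's chain, $k$ components are high, $n-k$ are low, and each switches with probability $(1-\rho)/2$. In \eqref{eq:closed} the low components switch with weight $p$ and the high ones with weight $-p$. One of these weights is negative, so it is not obvious that $Q$ is a stochastic matrix.

\begin{theorem}\label{t:closed}
If $N\geq5$ and $(1-\rho)n\leq1$, then \eqref{eq:closed} has the following properties.
\begin{enumerate}
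\item $Q$ is a stochastic matrix with positive entries, and the width is at most $\sqrt n$.
\item Given the current state $z$, the next state has mean $\rho z$ and variance $(1-\rho^2)(1+(z^2-1)/n)$. The stationary chain has mean zero, variance one and lag $t$ autocorrelation $\rho^t$.
\item $|\Delta(x)|\leq10\,n\,(4x^2/n)^{N/2}$ whenever $|x|\leq\sqrt n/3$.
\item As $\rho\uparrow1$, $\Delta(x)$ converges locally uniformly to a limit in $[-n(2x^2/n)^N,\,0]$.
\end{enumerate}
\end{theorem}

For intuition, note that the signed weights add $2p$ to the mean of every component. They therefore act as an exact translation on polynomials of degree at most $n$, written in a suitable basis. The size of the translation is Gaussian, as it is for the original process.

\begin{example}
\citet[Section 6.2]{sz2021} test their Epstein--Zin condition at the parameters of \cite{albuquerque2016}, for which $\rho=0.99132$, $\sigma_\epsilon=0.00058631$ and the discount factor is raised to the power $3.19$. With constant returns this is our problem with $x\approx3.263$. Take $N=101$. By \eqref{eq:rou}, Rouwenhorst's method understates the log spectral radius by about $6\times10^{-4}$. By Theorem~\ref{t:closed}(c), the error under \eqref{eq:closed} is below $10^{-18}$.
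\end{example}

\subsection{Arbitrary Grid Size}\label{ss:gen}

The second construction removes the link between $N$ and $\rho$. Let $h:=2/\sqrt n$, let $\LL:=-\sqrt n+h\mathbb Z$, and let $\ZZ:=\LL\cap[-\sqrt n,\sqrt n]$ be Rouwenhorst's grid. Put $\nu:=(1-\rho^2)/(2\rho)$. Let $K$ be the transition matrix of the random walk on $\LL$ whose step is $h$ times the difference of two independent Poisson variables with mean $\nu/h^2$. Given $w\colon\ZZ\to\RR$, set
\begin{equation*}
  T(z,z'):=e^{\kappa w(z)/2-\kappa z^2/4}\,K(z,z')\,e^{\kappa w(z')/2-\kappa z'^2/4}
  \qquad(z,z'\in\ZZ).
\end{equation*}
With $\psi$ the Perron eigenvector of $T$, the matrix
\begin{equation}\label{eq:gen}
  Q(z,z'):=\frac{T(z,z')\,\psi(z')}{r(T)\,\psi(z)}
\end{equation}
is stochastic, positive and reversible.

\begin{theorem}\label{t:gen}
There are absolute constants $c,C>0$ such that the following hold for \eqref{eq:gen} whenever $N\geq C$ and $\rho\in[1/2,1)$.
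\begin{enumerate}
\item If $w=0$, then $|\Delta(x)|\leq Ce^{-cN}$ for $|x|\leq\sqrt n/4$.
\item For some $w$ with $\max|w|\leq e^{-cN}$, we have $|\Delta(x)|\leq(Cx^2/n)^{cN}$ for $x^2\leq n/C$.
\item For either choice of $w$, the stationary chain $\{\hat Z_t\}$ is consistent: given $\xi_1,\dots,\xi_k\in\RR$,
\begin{equation*}
  \EE\exp\Big(i\sum_j\xi_j\hat Z_{t_j}\Big)-\EE\exp\Big(i\sum_j\xi_jZ_{t_j}\Big)\to0
  \qquad(N\to\infty),
\end{equation*}
uniformly over $\rho\in[1/2,1)$ and over the dates $t_1<\dots<t_k$.
\end{enumerate}
\end{theorem}

Here the mechanism is completion of the square. Since $\kappa xz-\kappa z^2/2=\kappa x^2/2-\kappa(z-x)^2/2$, a loading produces exactly the Gaussian factor in $s^\beta$ and otherwise only moves the center of the quadratic to $x$. Away from the ends of the grid, this move has an exponentially small effect. The correction $w$ then cancels a number of Taylor coefficients of $\Delta$ that is proportional to $N$.

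\section{Conclusion}\label{s:c}

For a log-Gaussian AR(1) discount process and grids no wider than Rouwenhorst's, we have determined the best accuracy of the discretized spectral radius, up to a constant in the exponent, when $(1-\rho)N$ is bounded and in the worst case over $\rho\in[1/2,1)$.

Three questions remain. When $(1-\rho)N$ is large, the exponent in Theorem~\ref{t:main}(a) is only known to lie between orders $N$ and $(1-\rho)N^2$. We do not know how far beyond $(1-\rho)n\leq1$ the matrix \eqref{eq:closed} stays nonnegative. Finally, our rates concern the spectral radius alone, and we make no claim that value functions or policies converge equally fast.

\appendix

\section{Remaining Proofs}

\subsection{Proofs for Section~\ref{s:model}}

\begin{proof}[Proof of Proposition~\ref{p:rou}]
Put $u=\kappa x/\sqrt n$. Expected products of discount factors split across the $n$ components. Hence $\kappa\lambda(x)=ny$, where $e^y\geq1$ is the Perron root of a $2\times2$ matrix with trace $(1+\rho)\cosh u$ and determinant $\rho$. The characteristic equation $e^y+\rho e^{-y}=(1+\rho)\cosh u$ is \eqref{eq:rou}.

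The left side of \eqref{eq:rou} increases in $y\geq0$. As $\kappa\leq1$, its value at $u^2/(2\kappa)$ is at least $\cosh(u^2/2)+\sinh(u^2/2)=e^{u^2/2}$, which exceeds $\cosh u$ for $u\neq0$. So $y<u^2/(2\kappa)$, that is, $\Delta(x)<0$.

Write $y=\kappa a$ and $u=\kappa v$, so that $0\leq a\leq v^2/2\leq1/2$. Subtracting one from \eqref{eq:rou} and dividing by $\kappa^2$ gives
\begin{equation*}
  a+a^2/2+O(a^3)=v^2/2+\kappa^2v^4/24+O(v^6)
\end{equation*}
with absolute implied constants. Thus $a=v^2/2-(1-\kappa^2/3)v^4/8+O(v^6)$, and $\lambda(x)=na$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The lower bounds are Theorem~\ref{t:lb} with $R=\sqrt n$. In (b) we use $\rho\geq3/4$, which gives $\kappa n\leq4/7$. The upper bounds are Theorem~\ref{t:gen}(b) and Theorem~\ref{t:closed}(c)--(d). In (a), constants multiplying $A^2/n$ are absorbed into the exponents by taking $c$ small.
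\end{proof}

\subsection{Proofs for Section~\ref{s:lb}}

\begin{proof}[Proof of Theorem~\ref{t:lb}]
Let $P(y):=\det(\diag(y)+I-Q)$ for $y\in\CC^N$. This polynomial is affine in each $y_i$, and its coefficients are $1$ and the principal minors of $I-Q$. These are nonnegative, because a principal submatrix $Q'$ of $Q$ has $\det(I-tQ')\neq0$ for $0\leq t<1$. Let $P_0>0$ be the value of $P$ when every $y_i$ equals $4\kappa R^2$, and define the entire functions
\begin{equation*}
  F(x,\ell):=\frac1{P_0}P\Big(\big(e^{\kappa(\ell-xz_i)}-1\big)_i\Big),
  \qquad f(x):=F(x,x^2/2).
\end{equation*}
At $x=4R$ we have $x^2/2-xz_i\geq4R^2$, so $f(4R)\geq1$. If $b\geq4$ and $|\ell|+R|x|\leq bR^2$, then each argument of $P$ has modulus at most $b\kappa R^2e^{b\kappa R^2}$. Since $P$ has nonnegative coefficients and degree $N$,
\begin{equation}\label{eq:growth}
  |F(x,\ell)|\leq\big(\tfrac b4\,e^{b\kappa R^2}\big)^N.
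\end{equation}

Let $x\in[-A,A]$. By the Perron--Frobenius theorem, $F(x,\lambda(x))=0$. The row sums of $\diag(e^{\kappa xz_i})Q$ show that $|\lambda(x)|\leq R|x|$, so both $\lambda(x)$ and $x^2/2$ lie in $[-R^2,R^2]$. Bounding $\partial_\ell F$ on this interval by Cauchy's estimate with radius $2R^2$ and \eqref{eq:growth} with $b=4$, we obtain
\begin{equation}\label{eq:small}
  |f(x)|\leq\frac\delta{2R^2}\,e^{4\kappa R^2N}\qquad(-A\leq x\leq A).
\end{equation}

For (a), let $M(t)$ be the maximum of $|f(A(\zeta+1/\zeta)/2)|$ over $|\zeta|=t$, and let $t_1:=8R/A$. The circle $|\zeta|=1$ maps onto $[-A,A]$. The circle $|\zeta|=t_1$ maps to an ellipse enclosing $4R$, so $M(t_1)\geq1$. The circle $|\zeta|=2t_1$ maps into $|x|\leq(8+1/32)R$, where \eqref{eq:growth} holds for $f$ with $b=41$. With $\Gamma:=N(\log10.25+41\kappa R^2)$ we therefore have $M(2t_1)\leq e^\Gamma$ and $M(1)\leq e^\Gamma\delta/(2R^2)$. By Hadamard's three circles theorem, $\log M(t)$ is convex in $\log t$. Hence
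\begin{equation*}
  0\leq\Gamma+\frac{\log2}{\log(2t_1)}\,\log\frac\delta{2R^2}.
\end{equation*}
Since $\Gamma/\log2\leq N(4+60\kappa R^2)$, this proves (a).

For (b), note that $f$ is a convex combination of the products
\begin{equation*}
  \prod_{i\in S}\frac{e^{\kappa(x^2/2-xz_i)}-1}{4\kappa R^2}
\end{equation*}
over sets of states $S$. Take a sequence along which $\delta$ tends to its lower limit $\delta_*$ and the weights and grid converge. Then $f$ converges to a polynomial of degree at most $2N$ that is at least one at $4R$ and, by \eqref{eq:small}, at most $\delta_*/(2R^2)$ in modulus on $[-A,A]$. Chebyshev's bound on the growth of polynomials gives $1\leq(8R/A)^{2N}\delta_*/(2R^2)$.
\end{proof}

\subsection{Proofs for Section~\ref{s:con}}

\subsubsection{High Persistence}

Let $H_p$ be the matrix defined by \eqref{eq:closed} with $p$ held fixed. Row $k$ of $Q$ is the expectation of row $k$ of $H_p$. The hypotheses of Theorem~\ref{t:closed} give $\tau\leq1/(2n^2)$ and $\rho\geq3/4$.

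\begin{lemma}\label{l:pos}
Under the hypotheses of Theorem~\ref{t:closed}, every entry of $Q$ is positive.
\end{lemma}

\begin{proof}
By the symmetry $(k,p)\mapsto(n-k,-p)$, it is enough to treat $Q_{k,k+d}$ with $0\leq d\leq l:=n-k$. Put $y:=n-d$ and $F(p):=(1+p)e^{-p}$. The binomial theorem gives
\begin{align*}
  H_p(k,k+d)&=\sum_a(-1)^a\binom ka\binom l{a+d}p^{2a+d}(1+p)^{k-a}(1-p)^{l-d-a}\\
  &=\binom ld\,p^d\,e^{(m+d)p}\,\Omega(p),
\end{align*}
where $\Omega(p):=\sum_a(-1)^ac_a\,p^{2a}F(p)^{k-a}F(-p)^{l-d-a}$, $c_0=1$ and
\begin{equation*}
  0\leq c_a\leq\frac1{a!}\Big(\frac{k(l-d)}{d+1}\Big)^a\leq\frac1{a!}\Big(\frac{y^2}{4(d+1)}\Big)^a.
\end{equation*}
Write $G_\pm(p):=(G(p)\pm G(-p))/2$ for any function $G$. The density of $p$ is proportional to $e^{-p^2/(2\tau)-mp}$, so $Q_{k,k+d}$ is a positive multiple of
\begin{equation}\label{eq:half}
  \int_0^\infty e^{-p^2/(2\tau)}\,p^d\,\varphi(p)\,\big[\Omega_+(p)+\vartheta(p)\Omega_-(p)\big]\,\mathrm dp.
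\end{equation}
Here $(\varphi,\vartheta)=(\cosh(dp),\tanh(dp))$ for even $d$ and $(\sinh(dp),\coth(dp))$ for odd $d$. In both cases $0\leq\vartheta\leq\coth p$ and $\varphi'=d\,\vartheta\varphi$.

Fix $p>0$ and set $\|G\|:=|G_+(p)|+|G_-(p)|\coth p$. This seminorm is invariant under reflection, and it is submultiplicative because $\coth p\geq1$. Consequently $1+\|G-1\|$ is also submultiplicative. For $j\geq2$, the coefficient of $p^j$ in $F$ has modulus $(j-1)/j!$. Using $p\coth p\leq1+p^2/3$, we get
\begin{equation*}
  \|F-1\|\leq\sum_{q\geq1}\Big[\frac{2q-1}{(2q)!}+\frac{2q}{(2q+1)!}+\frac{2q-2}{3\,(2q-1)!}\Big]p^{2q}\leq e^{5p^2/6}-1.
\end{equation*}
Indeed, the bracket is $5/6$ at $q=1$ and at most $q/(2q-1)!\leq(5/6)^q/q!$ for $q\geq2$. It follows that
\begin{equation*}
  1+\|\Omega-1\|\leq e^{\gamma p^2},\qquad\gamma:=\frac{y^2}{4(d+1)}+\frac{5y}6.
\end{equation*}
The bracket in \eqref{eq:half} is thus at least $2-e^{\gamma p^2}$. With $I_q:=\int_0^\infty e^{-p^2/(2\tau)}p^{d+2q}\varphi(p)\,\mathrm dp$, it remains to show that
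\begin{equation*}
  \Sigma:=\sum_{q\geq0}\frac{\gamma^q}{q!}\frac{I_q}{I_0}<2.
\end{equation*}

If $d=0$, then $\Sigma=(1-2\tau\gamma)^{-1/2}$, and $2\tau\gamma\leq1/4+5/(6n)<3/4$ settles the claim. Let $d\geq1$. Integration by parts and the bound $dp\,\vartheta(p)\leq1+d^2p^2/3$ give
\begin{equation*}
  I_{q+1}\leq\tau(d+2+2q)I_q+\tfrac13\tau d^2I_{q+1}.
\end{equation*}
As $\tau d^2\leq1/2$, we have $I_{q+1}\leq\frac65\tau(d+2+2q)I_q$. Also,
\begin{equation*}
  (d+2)\gamma\leq\tfrac38y^2+\tfrac56(d+2)y<\tfrac56(y+d)^2=\tfrac56n^2,
\end{equation*}
since the gap in the strict inequality is $\frac{11}{24}y^2+\frac56(d-2)y+\frac56d^2>0$. Hence $\frac65(d+2)\tau\gamma<1/2$. The binomial series and Bernoulli's inequality now yield
\begin{equation*}
  \Sigma\leq\big(1-\tfrac{12}5\tau\gamma\big)^{-(d+2)/2}\leq\big(1-\tfrac65(d+2)\tau\gamma\big)^{-1}<2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:closed}]
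Setting $v=1$ in \eqref{eq:closed} shows that rows sum to one, so (a) follows from Lemma~\ref{l:pos}.

Identify functions of $k$ with symmetric functions of $\sigma\in\{\pm1\}^n$, where $k$ counts the positive coordinates and $m=\sum_i\sigma_i$. For $0\leq j\leq n$, let $\chi_j(\sigma)$ be the average of $\prod_{i\in S}\sigma_i$ over sets $S$ of size $j$. These functions form a basis and $|\chi_j|\leq1$. Under the signed product weights that define $H_p$, coordinate $i$ has total mass one and mean $\sigma_i+2p$. Therefore
\begin{equation}\label{eq:shift}
  H_p\chi_j=\sum_{i\leq j}\binom ji(2p)^i\chi_{j-i}.
\end{equation}

For (b), apply \eqref{eq:shift} to $m=n\chi_1$ and $m^2=n+n(n-1)\chi_2$ and take expectations. This gives $Qm=\rho m$ and
\begin{equation*}
  Q(m^2)-\rho^2m^2=2(n-1)(1-\rho)+(1-\rho^2)m^2/n,
\end{equation*}
which are the stated conditional moments after rescaling. The stationary mean is then zero, and the stationary variance $V$ solves $V=1+(V-1)/n$, so $V=1$. The autocorrelations follow from $Qz=\rho z$.

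For (c), put $u:=x\sqrt{n/(2+2\rho)}$, so that $|u|\leq0.54\,|x|\sqrt n\leq n/5$. In row $k$,
\begin{equation*}
  \EE e^{2up}=\exp(2\tau u^2-2\tau um)=\exp(\kappa x^2/2-\kappa xz_k)=:g_k,
\end{equation*}
and $g_k\geq e^{-(1-\rho)|u|}\geq e^{-1/5}$. Our test function is $\phi:=\sum_{j\leq n}u^j\chi_j/j!$.

The Grace--Walsh--Szeg\H{o} theorem \citep[Section 3.4]{rahman2002} states that if a polynomial is symmetric and affine in each variable, then its value at any $n$ points of a closed disc equals its value at $(\zeta,\dots,\zeta)$ for some $\zeta$ in that disc. Thus $\phi(\sigma)=\sum_{j\leq n}(u\zeta)^j/j!$ for some $|\zeta|\leq1$, and
\begin{equation*}
  |\phi(\sigma)|\geq e^{-|u|}-(|u|/n)^Ne^n\geq\tfrac45e^{-n/5}.
\end{equation*}
Since $\phi$ is real, continuous in $u$ and equal to one at $u=0$, it is positive.

By \eqref{eq:shift},
\begin{equation*}
  g_k\phi-Q\phi=\sum_{j\leq n}\;\sum_{i\geq N-j}\frac{u^{i+j}\,\EE(2p)^i}{i!\,j!}\,\chi_j.
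\end{equation*}
Every term has $i\geq1$. Moreover $|\EE(2p)^i|\leq\EE Y^i$, where $Y$ is normal with mean $1-\rho$ and variance $4\tau$. Hence
\begin{equation*}
  |g_k\phi-Q\phi|\leq(|u|/n)^Ne^n\big(\EE e^{nY}-1\big)\leq(|u|/n)^Ne^n(e^2-1)\,n(1-\rho),
\end{equation*}
because $\EE e^{nY}=e^{2n(1-\rho)}$. Dividing by $g_k\phi$ and using $0.54\,e^{6/5}<2$ and $\frac54(e^2-1)/e<3$, we find
\begin{equation*}
  \Big|\frac{Q\phi}{g_k\phi}-1\Big|\leq\varepsilon:=3n(1-\rho)\Big(\frac{2|x|}{\sqrt n}\Big)^N\leq3\Big(\frac23\Big)^5<0.4.
\end{equation*}
The spectral radius of a nonnegative matrix $L$ lies between the extreme values of $L\phi/\phi$. So $|e^{\kappa\Delta(x)}-1|\leq\varepsilon$ and $|\Delta(x)|\leq\varepsilon/(0.6\,\kappa)$. As $1-\rho\leq2\kappa$, this is (c).

For (d), let $D:=\sum_i\partial/\partial\sigma_i$, acting on polynomials affine in each coordinate. Then $D\chi_j=j\chi_{j-1}$ and $H_p=e^{2pD}$. In $L^2$ of the uniform distribution on the cube, multiplication by $m$ equals $D+D^*$. As $\rho\uparrow1$,
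\begin{equation*}
  Q=I+2\tau(D^2-mD)+O(\tau^2)=I-2\tau D^*D+O(\tau^2),
\end{equation*}
while $\tau/\kappa\to1/n$ and $z_k\to m/\sqrt n$. By continuity of eigenvalues, $\Delta(x)$ converges locally uniformly to the largest eigenvalue of
\begin{equation*}
  -\frac2nD^*D+\frac x{\sqrt n}(D+D^*)-\frac{x^2}2=-\frac2n(D-u)^*(D-u),\qquad u:=\frac{x\sqrt n}2.
\end{equation*}
This eigenvalue is at most zero. For this $u$ we have $(D-u)\phi=-u^N\chi_n/n!$, and $\phi$ has mean one and hence norm at least one. By the Rayleigh quotient, the eigenvalue is at least $-(2/n)u^{2N}/(n!)^2$. The inequalities $n!\geq e(n/e)^n$ and $e^2<8$ complete the proof.
\end{proof}

\subsubsection{Arbitrary Grid Size}

From here on $n$ is large, and $c,C$ are positive absolute constants that may change between lines. Let $J:=\lceil1/\kappa\rceil$. Since $\rho\geq1/2$,
\begin{equation*}
  1\leq\kappa J\leq4/3,\qquad2\leq\nu J\leq3,\qquad e^{-3}\leq\rho^J\leq e^{-2}.
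\end{equation*}
Operators act on $\ell^2(\LL)$, functions of $z$ act by multiplication, and $\|w\|:=\max|w|$. For $x\in\CC$ and $w\colon\ZZ\to\CC$, define
\begin{equation*}
  B_x(z):=e^{-\kappa(z-x)^2/4},\qquad V_x:=B_xKB_x,\qquad
  T_{x,w}:=\mathbf 1_\ZZ\,e^{\kappa w/2}\,V_x\,e^{\kappa w/2}\,\mathbf 1_\ZZ.
\end{equation*}
The matrix $T$ of Section~\ref{ss:gen} is $T_{0,w}$. Since $e^{\kappa xz/2}T_{0,w}e^{\kappa xz/2}=e^{\kappa x^2/2}T_{x,w}$, the chain \eqref{eq:gen} has
\begin{equation}\label{eq:ratio}
  \Delta(x)=\frac1\kappa\log\frac{r(T_{x,w})}{r(T_{0,w})}.
\end{equation}

The transform $\hat f(p):=\sqrt{h/2\pi}\sum_zf(z)e^{-ipz}$ identifies $\ell^2(\LL)$ with $L^2[-\pi/h,\pi/h]$. It turns $K$ into multiplication by $e^{-\nu\omega(p)}$, where $\omega(p):=2(1-\cos hp)/h^2$. Let $U_x$ multiply $\hat f$ by $e^{-ipx}$ on $[-\pi/h,\pi/h]$, let $\Pi_b$ project onto $|p|\leq b$, and put $\Pi:=\Pi_{\pi/(2h)}$.

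Let $\{X_j\}$ be the random walk with the steps of $K$ and $X_0=0$. Let $W$ be a Brownian motion with variance $\kappa$ per unit of time, so that $B_x(z)=\EE e^{i(z-x)W_{1/2}}$. For real $x$,
\begin{align}
  (V_x^jf)(z)&=\EE\Big[\prod_{a=1}^jB_x(z+X_{a-1})B_x(z+X_a)\;f(z+X_j)\Big],\label{eq:path1}\\
  \widehat{V_x^jf}(p)&=\EE\Big[e^{-ixW_j}\prod_{a=1}^je^{-\nu\omega(p-W_{a-1/2})}\;\hat f(p-W_j)\Big].\label{eq:path2}
\end{align}
Each formula is an average of a random weight times a random unitary shift. The norm of such an operator is at most the expected supremum of the modulus of the weight.

\begin{lemma}\label{l:cov}
Let $x$ be real with $|x|\leq\sqrt n/4$, and let $S:=T_{0,0}^J$.
\begin{enumerate}
\item $\|V_x^J-T_{x,0}^J\|\leq Ce^{-cn}$.
\item $\|(I-\Pi_b)V_x^J\|\leq Ce^{-cb^2}$ for $0<b\leq\pi/h$.
\item If $g(z)=e^{-\theta(z-y)^2/2}$ with $y\in\RR$ and $0<\theta\leq2$, then
$\|(g(z-x)U_x-U_xg(z))\Pi\|\leq Ce^{-cn}$.
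\item $\|U_{-x}T_{x,0}^JU_x-S\|\leq Ce^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference is \eqref{eq:path1} restricted to paths for which some $z+X_a$ lies outside $\ZZ$. If also $\max_{a\leq J}|X_a|\leq\sqrt n/4$, then $|z+X_a-x|\geq\sqrt n/4$ for all $a$, and the weight is at most $e^{-n/32}$. The complementary event has probability at most $2e^{-cn}$ by Doob's inequality, since $\EE e^{\theta X_J}\leq e^{6\theta^2}$ for $|\theta|\leq1/h$.

(b) Use \eqref{eq:path2}. If $b<|p|\leq\pi/h$ and $\max_{t\leq J}|W_t|\leq b/2$, then $p-W_t$ stays at distance at least $b/2$ from $(2\pi/h)\mathbb Z$, so $\omega(p-W_t)\geq b^2/\pi^2$. The complementary event has probability at most $Ce^{-cb^2}$.

(c) For $|\xi|\leq\pi/(2h)$, a shift by $\xi$ keeps the support of $\widehat{\Pi f}$ inside $[-\pi/h,\pi/h]$. Hence $e^{i\xi(z-x)}U_x\Pi=U_xe^{i\xi z}\Pi$. Now write $g(z)=\EE e^{i\xi(z-y)}$ with $\xi\sim N(0,\theta)$. The norm in question is at most $2\,\PP\{|\xi|>\pi/(2h)\}$.

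(d) For each path, the weight in \eqref{eq:path1} with $j=J$ is $b_0\,g(z-x)$, where $g$ is as in (c) with $\theta=\kappa J$, and $b_0\in[0,1]$ and $y$ depend only on the path. Lattice shifts commute with $U_x$ and $\Pi$, so (c) gives $\|(V_x^JU_x-U_xV_0^J)\Pi\|\leq Ce^{-cn}$. By (b) and self-adjointness of $V_x$, the factor $\Pi$ can be dropped. Now apply (a).
\end{proof}

Next we compare with the Gaussian process. On $L^2(\RR)$, let $G:=B_0e^{\nu\partial^2}B_0$ and $\psi_*(z):=(2\pi)^{-1/4}e^{-z^2/4}$. Multiplying out the kernels shows that $\rho^{-1/2}G(z,z')\psi_*(z')/\psi_*(z)$ is the transition density of $\{Z_t\}$. By Mehler's formula, $G$ has the Hermite functions as eigenfunctions, with eigenvalues $\rho^{j+1/2}$ for $j\geq0$. In Fourier variables, $G^j$ is given by \eqref{eq:path2} with $x=0$ and $p^2$ in place of $\omega(p)$. We regard $L^2[-\pi/h,\pi/h]$ as a subspace of $L^2(\RR)$ and extend operators by zero.

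\begin{lemma}\label{l:lim}
Let $n\to\infty$, with $\rho\in[1/2,1)$, $j\in\{1,\dots,J\}$ and real $w$ depending on $n$, and $\|w\|\to0$. Then $T_{0,w}^j-G^j\to0$ strongly and $\|T_{0,w}^J-G^J\|\to0$.
\end{lemma}

\begin{proof}
As $\|T_{0,w}^j-T_{0,0}^j\|\leq C\|w\|$, we may take $w=0$. Fix $b$ and $b'$. On the event $\max_{t\leq J}|W_t|\leq b'$ and for large $n$, the formulas \eqref{eq:path2} for $V_0^j\Pi_b$ and $G^j\Pi_b$ contain the same shift. Their weights differ by at most $3\sup_{|p|\leq b+2b'}|\omega(p)-p^2|$, which tends to zero. The complementary event has probability at most $Ce^{-cb'^2}$. Thus $\|(V_0^j-G^j)\Pi_b\|\to0$.

The proof of Lemma~\ref{l:cov}(b) also applies to $G^J$. Together with Lemma~\ref{l:cov}(a)--(b), this gives convergence in norm. For strong convergence it suffices to consider smooth $\hat f$ with compact support. Splitting paths as in Lemma~\ref{l:cov}(a),
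\begin{equation*}
  \|(V_0^j-T_{0,0}^j)f\|\leq\|f\,\mathbf 1_{|z|>\sqrt n/2}\|+Ce^{-cn}\|f\|,
\end{equation*}
and the first term is at most $2\|\hat f'\|/\sqrt n$.
\end{proof}

In particular, for large $n$ and all $\rho\in[1/2,1)$, the top eigenvalue of $S$ is simple, at least $c$, and at distance at least $c$ from the rest of the spectrum. We refer to this as the \emph{gap}.

We also use the following consequence of the two-constants theorem, applied to half-discs. Suppose that an analytic function with values in a Banach space has norm at most $e^{Cn}$ on the disc $|x|\leq\eta_1\sqrt n$ and at most $Ce^{-cn}$ on its real diameter. Then, for some $\eta>0$ depending only on $\eta_1,c,C$ and all large $n$, its norm is at most $e^{-cn/2}$ on $|x|\leq\eta\sqrt n$. This holds because the harmonic measure of the diameter tends to one near the center. We call it the \emph{extension principle}.

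\begin{proof}[Proof of Theorem~\ref{t:gen}]
Part (a) follows from \eqref{eq:ratio}, Lemma~\ref{l:cov}(d) and $r(S)\geq c$, because spectral radius and norm coincide for self-adjoint operators.

For (b), consider the entire operator-valued function $\Theta(x,w):=U_{-x}T_{x,w}^JU_x$. Its norm is at most $\exp(\pi\sqrt n\,|x|+\frac23|x|^2+\frac43\|w\|)$. By Lemma~\ref{l:cov}(d) and the extension principle, there is an $\eta_0\in(0,1/4]$ with $\|\Theta(x,0)-S\|\leq e^{-cn}$ for complex $|x|\leq\eta_0\sqrt n$. For $\eta\leq\eta_0$, $|x|\leq\eta\sqrt n$ and $\|w\|\leq1$, the Schwarz lemma gives $\|\Theta(x,w)-\Theta(x,0)\|\leq Ce^{4\eta n}\|w\|$. Thus, for each fixed $\eta\leq\eta_0$, $\Theta$ is uniformly within $o(1)$ of $S$ on
\begin{equation*}
  \mathcal D_\eta:=\{(x,w):|x|\leq\eta\sqrt n,\ \|w\|\leq e^{-5\eta n}\}.
\end{equation*}
By the gap and analytic perturbation of a simple isolated eigenvalue \citep[Chapter VII]{kato1976}, $\Theta(x,w)$ has exactly one eigenvalue $\theta(x,w)$ near $r(S)$. It is analytic in $(x,w)$ and within $\|\Theta-S\|$ of $r(S)$. So
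\begin{equation*}
  E(x,w):=\frac1{\kappa J}\log\frac{\theta(x,w)}{r(S)}
\end{equation*}
is analytic with $|E|\leq1$ on $\mathcal D_\eta$ for large $n$. For real arguments $\theta=r(T_{x,w})^J$, and \eqref{eq:ratio} reads $\Delta(x)=E(x,w)-E(0,w)$.

\emph{The derivative in $w$.} For real $|x|\leq\eta_0\sqrt n$, let $\psi_x$ be the unit Perron vector of $T_{x,0}$. First order perturbation gives $\partial_wE(x,0)v=\langle\psi_x,v\psi_x\rangle$. By Lemma~\ref{l:cov} and the gap, $\psi_x$ is within $Ce^{-cn}$ of $U_x\Pi\psi_0$, up to a scalar of modulus one. Hence, for $g_y(z):=e^{-(z-y)^2/2}$ and uniformly in $y$,
\begin{equation}\label{eq:gauss}
  \langle\psi_x,g_y(z-x)\psi_x\rangle=\langle\psi_0,g_y(z)\psi_0\rangle+O(e^{-cn}).
\end{equation}
Let $\xi=j/\sqrt n$ for an integer $0\leq j\leq n/4$. For $|z|\leq\frac54\sqrt n$,
\begin{equation*}
  \frac1{\sqrt{2\pi}}\int_{|y|\leq2\sqrt n}e^{\xi y-\xi^2/2}g_y(z)\,\mathrm dy=e^{\xi z}\big(1+O(e^{-n/8})\big).
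\end{equation*}
Define $v_j(z):=e^{\xi z}/\langle\psi_0,e^{\xi z}\psi_0\rangle$. The denominator is at least $e^{-j}$, so $\|v_j\|\leq e^{2j}$. Integrating \eqref{eq:gauss} against the same kernel yields
\begin{equation*}
  |\partial_wE(x,0)v_j-e^{jx/\sqrt n}|\leq Ce^{4j-cn}.
\end{equation*}
On the complex disc $|x|\leq\eta_0\sqrt n$, Cauchy's estimate bounds the left side by $e^{4j+Cn}$. We divide by $e^{4j}$ and apply the extension principle. This produces absolute constants $b>0$ and $\eta\in(0,\eta_0]$ such that, for complex $|x|\leq\eta\sqrt n$,
\begin{equation}\label{eq:lin}
  |E(x,0)|\leq e^{-bn},\qquad|\partial_wE(x,0)v_j-e^{jx/\sqrt n}|\leq e^{4j-bn}.
\end{equation}
Shrinking $\eta$, we may assume $40\eta\leq b$. Cauchy's estimate on $\mathcal D_\eta$ then gives
\begin{equation}\label{eq:quad}
  |E(x,w)-E(x,0)-\partial_wE(x,0)w|\leq2e^{bn/4}\|w\|^2
  \quad\text{if }\|w\|\leq e^{-bn/4}.
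\end{equation}

\emph{The choice of $w$.} Let $M:=\lceil\eta'n\rceil$, where $\eta'\in(0,1/4)$ is so small that $4(4e^4/\eta)^M\leq e^{bn/4}$ for large $n$. For $a\in\RR^M$ with $\|a\|_1\leq e^{-bn/2}$, put $w_a:=\sum_{j<M}a_jv_j$. Then $\|w_a\|\leq e^{2M-bn/2}\leq e^{-bn/4}$. Change variables to $\zeta:=e^{x/\sqrt n}-1$, noting that $|\zeta|\leq\eta/2$ gives $|x|\leq\eta\sqrt n$. On this disc, \eqref{eq:lin} and \eqref{eq:quad} imply
\begin{equation*}
  E(x,w_a)=\sum_{j<M}a_j(1+\zeta)^j+\mathcal R_a(\zeta),\qquad|\mathcal R_a|\leq4e^{4M-3bn/4}.
\end{equation*}
Let $\Phi(a)\in\RR^M$ list the coefficients, in the basis $(1+\zeta)^j$, of the Taylor polynomial of $\mathcal R_a$ at zero of degree $M-1$. By Cauchy's estimate,
\begin{equation*}
  \|\Phi(a)\|_1\leq\sum_{j<M}(4/\eta)^j\,\sup|\mathcal R_a|\leq e^{-bn/2}.
\end{equation*}
As $\Phi$ is continuous, Brouwer's theorem provides an $a$ with $a=-\Phi(a)$. For $w=w_a$, the function $E(\cdot,w)$ vanishes to order $M$ at zero. By the Schwarz lemma,
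\begin{equation*}
  |\Delta(x)|=|E(x,w)|\leq\Big(\frac{|x|}{\eta\sqrt n}\Big)^M\qquad(-\eta\sqrt n\leq x\leq\eta\sqrt n),
\end{equation*}
which proves (b).

For (c), let $\tilde T:=T_{0,w}/r(T_{0,w})$, with unit Perron vector $\psi$. The stationary law is $\psi^2$, and the characteristic function of the chain is
\begin{equation*}
  \big\langle\psi,\;e^{i\xi_1z}\,\tilde T^{t_2-t_1}\,e^{i\xi_2z}\cdots\tilde T^{t_k-t_{k-1}}\,e^{i\xi_kz}\psi\big\rangle.
\end{equation*}
That of $\{Z_t\}$ is the same expression with $\psi_*$ and $\tilde G:=\rho^{-1/2}G$. Let $n\to\infty$, with $\rho$ and the dates varying arbitrarily. Write each lag as $j=qJ+j'$ with $0\leq j'<J$. Pass to a subsequence along which $\rho^{j'}$ and $\rho^J$ converge and $q$ is constant or tends to infinity. By Lemma~\ref{l:lim} and the gap, $\psi\to\psi_*$ up to phase, and $\tilde T^j$ and $\tilde G^j$ converge strongly to a common limit. In Fourier variables, the lattice operators $e^{i\xi z}$ converge strongly to translations. All these operators have norm at most one, so the two characteristic functions have the same limit. Since the sequence was arbitrary, convergence is uniform.
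\end{proof}

\end{document}
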